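# Minimax Exponents for Finite-Order Likelihood Regressions with Rough Nuisance Functions and Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of the scalar function $\psi$ in a conditional density $g(y;\psi(x),\eta(x,z))$. Here $x$ has $p$ continuous coordinates, $z$ has of order $n^\gamma$ categories, $\psi$ is $\beta$-Hölder or constant ($\beta=\infty$), and each $\eta(\cdot,z)$ is $s$-Hölder. The design density is unknown and within constant factors of uniform, and $\gamma<2\beta/(2\beta+p)$. We treat smooth, identified likelihoods of finite order $\kappa$: the $\psi$-derivative of $g$ is a combination of its $\eta$-derivatives, the highest having order $\kappa$. Under a linear independence condition, we prove that the minimax exponent is

$$
\min\Big\{\frac{\beta}{2\beta+p},\ \frac{\nu+\kappa s(1-\gamma)}{p+\nu(2+p/\beta)}\Big\},
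\qquad
\nu=\max\Big\{2\lfloor\kappa/2\rfloor\min(s,1),\ \frac{\kappa}{2}\min(s,2)\Big\},
$$

whenever $\kappa$ is even, or $s\le 2-2/\kappa$, or $p=1$. In the remaining case our bounds need not coincide, but they still decide exactly when the rate for known $\eta$ is attainable. Applications include the variance in truncated regression and the zero-inflation probability in binomial regression.

**Key words:** Local likelihood, Categorical variables, Minimax rates, Nuisance functions, Truncated regression.

**JEL Classification:** C13, C14, C24

## 1 Introduction

Local likelihood methods estimate several unknown functions that enter a conditional density of known form. Park, Simar and Zelenyuk (2010) combined them with the discrete kernels of Racine and Li (2004). They proved asymptotic normality for twice differentiable functions and a fixed number of categories. They also made three remarks about rates: discrete regressors do not affect the rate, a crude fit of one function can slow the estimation of another, and a constant variance in truncated regression can be estimated at rate $\sqrt n$. The last two go back to Park et al. (2008); see also Severini and Wong (1992).

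Those remarks concern particular estimators. Behind them lies a question about all estimators. How well can one function in a likelihood be estimated when the others are rough, or vary freely over many categories? Two examples show the difficulty.

(i) *Truncated regression.* Let $Y$ be normal with mean $\eta(x,z)$ and variance $\psi(x)$, conditioned to exceed a known point. The normal density solves the heat equation, so $\partial_\psi g$ is a combination of $\partial_\eta g$ and $\partial_\eta^2g$. Rapid oscillation of the mean can therefore imitate a change in variance.

(ii) *Zero-inflated binomial regression.* Let $Y$ be zero with probability $\psi(x)$, and otherwise binomial with $\kappa$ trials and success probability $\eta(x,z)$. Then $\partial_\psi g$ is a combination of $\partial_\eta g,\dots,\partial_\eta^\kappa g$.

Both likelihoods satisfy an identity

$$
\partial_\psi g(y;\theta)=\sum_{q=1}^{\kappa}\big\langle A_q(\theta),\nabla_\eta^q g(y;\theta)\big\rangle,\qquad \theta=(\psi,\eta). \tag{1.1}
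$$

When $A_\kappa\neq0$, we call $\kappa$ the *order* of the model. The usual protection against a poorly estimated nuisance is to project the score off higher nuisance derivatives (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2024; see also Mackey, Syrgkanis and Zadik, 2018). Under (1.1), the projected score of a single observation is zero from order $\kappa$ onwards.

The closest earlier results concern variance estimation in ordinary regression, which corresponds to $\kappa=2$ without categories. Wang et al. (2008) treated fixed designs. Robins et al. (2008) used close pairs to obtain the rate $n^{-4s/(4s+p)}$ for a constant variance when $s<\min(1,p/4)$, and asked what happens for $s>1$ under a rough design. Shen et al. (2020) found the minimax rate for a variance function when $p=1$. For a constant variance and $1<s<p/4$, the exponent $2(s+1)/(p+4)$ is due to Dobriban et al. (2026) and Aronow and Lopatto (2026). These two preprints are cited from memory, and no proof below depends on them. We credit them with the ideas of correcting close pairs by a coarser polynomial fit and of perturbing the design jointly with the regression function.

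Our aim is a minimax theory for the class (1.1), with a vector nuisance and a growing number of categories. The exponent depends on the likelihood only through $\kappa$, and it depends on the parity of $\kappa$. For odd orders a close pair loses one power of its separation, and close triples can become the better source of information. We claim no novelty for the known exponents above, which reappear as special cases.

Section 2 constructs the estimator and Section 3 states the results. Examples are in Section 4, conditions and proofs in Section 5, and open points in Section 6.

## 2 Methodology

We observe $n$ independent copies of $(X,Z,Y)$, with $X\in[0,1]^p$ and $Z\in\{1,\dots,c\}$. Several discrete regressors are coded by their joint value. Given $(X,Z)=(x,z)$, the response has density $g(y;\psi(x),\eta(x,z))$ with respect to a fixed measure, written $dy$. The parameter $\theta=(\psi,\eta)$ lies in a compact box $\Theta\subset\mathbb R\times\mathbb R^k$ with nonempty interior and centre $\theta_0=(\psi_0,\eta_0)$.

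Let $\|\cdot\|_s$ be the usual Hölder norm. It controls all derivatives of order less than $s$, and the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones. Fix $B>1$. The model $\mathcal P_n$ consists of all laws with

$$
\|\psi-\psi_0\|_\beta\le B,\qquad \max_z\|\eta(\cdot,z)-\eta_0\|_s\le B,\qquad B^{-1}\le c\,f_{X,Z}\le B .
$$

The value $\beta=\infty$ means that $\psi$ is constant. In that case formulas are read as limits, and "degree less than $\beta$" means degree zero. Throughout, $s>0$, $0<\beta\le\infty$ and

$$
c\asymp n^\gamma,\qquad 0\le\gamma<\frac{2\beta}{2\beta+p}. \tag{2.1}
$$

The target is $\psi(x_0)$ at a fixed $x_0\in[0,1]^p$. Put

$$
\kappa_0=2\lfloor\kappa/2\rfloor,\qquad s_1=\min(s,1),\qquad s_2=\min(s,2).
$$

**Clusters.** Take a cube of side $h$ in $[0,1]^p$ that contains $x_0$, and call it the window. Divide it into cubes of side $R\asymp(c/n)^{1/p}$. A *cell* is one such cube together with one category. Rescale each cell to the unit cube.

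Let $N$ be the dimension of the space of polynomials of degree less than $s$ in $p$ variables. Call $N$ points *anchors* if their Vandermonde determinant exceeds a fixed positive constant in absolute value. The constant is chosen so that such tuples have positive volume. For a function $u$, let $\tilde u$ be $u$ minus its polynomial interpolant at the anchors.

For a small $\rho>0$, a cell is a *cluster* if its observations consist exactly of $N$ anchors and two points $x',x''$ with $|x'-x''|\le\rho$. Define the contrasts

$$
\Delta_1(u)=\dots=\Delta_{\kappa_0}(u)=\tilde u(x')-\tilde u(x''),\qquad \Delta_\kappa(u)=\tilde u(x')\ \text{ if $\kappa$ is odd}.
$$

There is one exception. If $p=1$, $\kappa$ is odd and $s>2-2/\kappa$, replace the pair by three points $x'$, $x''$ and $ax'+(1-a)x''$, where $|x'-x''|\le\sqrt\rho$ and $1/3\le a\le2/3$. All $\kappa$ contrasts are then equal to

$$
a\tilde u(x')+(1-a)\tilde u(x'')-\tilde u\big(ax'+(1-a)x''\big).
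$$

If several labellings of the points are possible, choose one using only the regressors. In every case $\Delta_j(u)=\sum_{i=1}^m\Delta_{ji}u_i$, where $u_i$ is the value at the $i$th of the $m$ points.

**The cluster statistic.** Condition (A4) below provides a factorization $g=w(\theta)g^\circ$. For a large integer $J$, choose bounded functions $T_{\mathbf j}$ with

$$
\int T_{\mathbf j}(y;\theta)\,\partial_\eta^{\mathbf i}g^\circ(y;\theta)\,dy=\mathbf j!\,1\{\mathbf i=\mathbf j\},\qquad |\mathbf j|\le\kappa,\ |\mathbf i|\le J. \tag{2.2}
$$

Suppose we have a polynomial guess $\psi^*$ on the window and a constant guess $\eta^*$ on the cell. Let $\theta_i^*$ be the guessed parameter at the $i$th point, and $\theta^*$ the one at the cell centre. Expand the polynomial

$$
P(u_1,\dots,u_m)=\big\langle A_\kappa(\theta^*),\ \Delta_1(u)\otimes\dots\otimes\Delta_\kappa(u)\big\rangle,\qquad u_i\in\mathbb R^k .
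$$

Replace each monomial $\prod_{i=1}^m u_i^{\mathbf j_i}$ by $\prod_{i=1}^mT_{\mathbf j_i}(Y_i;\theta_i^*)$, and call the result $T$. Set

$$
H=\kappa!\,w(\theta^*)^m\,|A_\kappa(\theta^*)|^2\sum_{i=1}^m\prod_{j=1}^\kappa\Delta_{ji}.
$$

The ratio $T/H$ estimates $\psi-\psi^*$ on the cell.

**The estimator.** For a small $\tau>0$, take $\lceil1/\tau\rceil+1$ disjoint subsamples. Their sizes are independent Poisson variables with equal means that sum to $n/2$.

The first subsample gives a crude histogram estimate of $\theta$, described in Section 5.2. It supplies the values $\eta^*$ and an initial constant $\psi^*$. On each further subsample, regress the ratios $T/H$ by least squares on the polynomials of degree less than $\beta$, evaluated at the cluster cell centres. Add the fitted polynomial to $\psi^*$. The final value of $\psi^*(x_0)$ is $\hat\psi(x_0)$. If any step is undefined, return $\psi_0$.

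## 3 Theoretical Properties

For $v>0$ define

$$
\alpha(v)=\min\Big\{\frac{\beta}{2\beta+p},\ \frac{v+\kappa s(1-\gamma)}{p+v(2+p/\beta)}\Big\}, \tag{3.1}
$$

and put

$$
\nu=\max\{\kappa_0s_1,\ \kappa s_2/2\},\qquad
\nu_0=\begin{cases}\nu,&p=1,\\ \kappa_0s_1,&p\ge2.\end{cases}
$$

**Theorem 3.1.** *Assume (2.1) and conditions (A1)–(A4) of Section 5.1. Let $\alpha=\alpha(\nu_0)$, $h=n^{-\alpha/\beta}$ and $\rho=\rho_0\{n^{2\alpha}/(nh^p)\}^{1/p}$. If the constants $\rho_0,\tau$ are small enough and $J$ is large enough, then*

$$
\hat\psi(x_0)-\psi(x_0)=O_p(n^{-\alpha})\quad\text{uniformly over }\mathcal P_n .
$$

**Theorem 3.2.** *Assume (2.1), (A1) and (A2). For every $\alpha'>\alpha(\nu)$,*

$$
\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup_{\mathcal P_n}\ \Pr\big(|\check\psi-\psi(x_0)|\ge n^{-\alpha'}\big)\ge\frac12,
$$

*where the infimum is over all estimators.*

The *minimax exponent* is the supremum of those $a$ for which some estimator has error $O_p(n^{-a})$ uniformly over $\mathcal P_n$.

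**Corollary 3.3.** *Assume (2.1) and (A1)–(A4).*

*(a) If $\kappa$ is even, or $s\le2-2/\kappa$, or $p=1$, the minimax exponent equals $\alpha(\nu)$ and is attained.*

*(b) For all $\kappa$, $s$ and $p$, the rate $n^{-\beta/(2\beta+p)}$ is uniformly attainable if and only if*

$$
\frac{\kappa s(1-\gamma)}{p}\ge\frac{\beta}{2\beta+p}. \tag{3.2}
$$

Part (a) follows because $\nu_0=\nu$ in the listed cases. Part (b) follows because, for every $v$, inequality (3.2) is equivalent to $\alpha(v)=\beta/(2\beta+p)$.

Thus categories leave the rate unchanged as long as (3.2) holds. Beyond that point, in the cases of part (a), the exponent falls linearly in $\gamma$.

The role of parity is clearest for constant $\psi$, fixed $c$ and $s\le1$. When $p>2\kappa s$, the exponent is

$$
\frac{2\kappa s}{p+2\kappa s}\quad(\kappa\text{ even}),\qquad\qquad \frac{(2\kappa-1)s}{p+2(\kappa-1)s}\quad(\kappa\text{ odd}).
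$$

The $\kappa$th power of a pair difference responds to $\psi$ with weight $1+(-1)^\kappa$, so it gives no first-order signal when $\kappa$ is odd. Theorem 3.2 shows that no other estimator avoids the resulting loss.

## 4 Illustration

### 4.1 Example 1

Consider normal regression truncated below at a known point $b$, with variance $\psi$ bounded away from zero. Take $g^\circ$ to be the $N(\eta,\psi)$ density on $[b,\infty)$ and $w$ its normalizing factor.

Substituting $g^\circ=g/w$ into $\partial_\psi g^\circ=\frac12\partial_\eta^2g^\circ$ gives (1.1) with $\kappa=2$ and $A_2=1/2$. The coefficient of $g$ itself vanishes, as integration in $y$ shows. The $\eta$-derivatives of $g^\circ$ are Hermite polynomials times $g^\circ$, so they are linearly independent. The model is a regular minimal exponential family, which gives the other conditions.

Corollary 3.3(a) therefore applies for every $s$, $\beta$ and $p$. For a constant variance and $s=2$, the exponent is

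$$
\min\Big\{\frac12,\ \frac{6-4\gamma}{p+4}\Big\}.
$$

Uniform $\sqrt n$-estimation over $\mathcal P_n$ is possible exactly when $p\le8(1-\gamma)$. It fails with nine continuous regressors, and it fails with one if $\gamma>7/8$.

### 4.2 Example 2

Let $b(y;\eta)$ be the binomial probabilities with $\kappa\ge2$ trials. Let $g=\psi1\{y=0\}+(1-\psi)b$, with $\Theta\subset(0,1)^2$. Taylor's formula for the polynomial $b$ gives

$$
\partial_\psi g=b(y;0)-b(y;\eta)=\sum_{q=1}^\kappa\frac{(-\eta)^q}{q!\,(1-\psi)}\,\partial_\eta^qg .
$$

Condition (A4) holds with $w=1$ and $m_0=\kappa$, because the Bernstein polynomials form a basis. The ratio $g(2;\theta)/g(1;\theta)$ identifies $\eta$, and then $g(1;\theta)$ identifies $\psi$. So every order occurs in a standard model.

For constant $\psi$, Lipschitz $\eta$ and fixed $c$, the exponents are the following, capped at $1/2$.

| Trials $\kappa$ | 2 | 3 | 4 | 5 |
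|---|---|---|---|---|
| Exponent | $4/(p+4)$ | $5/(p+4)$ | $8/(p+8)$ | $9/(p+8)$ |

For constant $\psi$, three trials, $p=1$, $s=2$ and $\gamma>11/12$, the exponent is $(9-6\gamma)/7$. It is attained by triples.

### 4.3 Example 3

Consider the frontier $Y=\eta(X,Z)-U+V$, where $V$ is centred normal with variance $\psi(X)$ bounded away from zero, and the independent inefficiency $U$ has a known law.

Convolution preserves the heat equation. It preserves (A1) by the Cauchy–Schwarz inequality. Fourier transforms, which do not vanish near the origin, give identifiability and linear independence. The exponents are thus those of Example 1. If the law of $U$ is unknown, the lower bound remains valid, but we do not claim that it is attained.

## 5 Technical Details

Constants implied by $\lesssim$, $\asymp$ and $O$ may depend on the model and on the fixed integers chosen in the proofs. They do not depend on $n$ or on the law in $\mathcal P_n$.

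### 5.1 Regularity conditions

The conditions are imposed on an open box containing $\Theta$.

(A1) The density $g$ is positive and infinitely differentiable in $\theta$. For each multi-index $\mathbf j$, every parameter point has a neighbourhood on which

$$
\sup_{\theta,\theta'}\int\frac{\{\partial_\theta^{\mathbf j}g(y;\theta')\}^2}{g(y;\theta)}\,dy<\infty .
$$

(A2) Identity (1.1) holds with $\kappa\ge2$ and infinitely differentiable symmetric tensors $A_q$.

(A3) The tensor $A_\kappa$ vanishes nowhere, and distinct parameters give distinct laws.

(A4) We have $g=w(\theta)g^\circ$ for a smooth positive $w$, and there is $m_0\in\{\kappa,\kappa+1,\dots,\infty\}$ with the following property. At every $\theta$, the functions $\partial_\eta^{\mathbf j}g^\circ$ with $|\mathbf j|\le m_0$ are linearly independent, and those with $|\mathbf j|>m_0$ vanish.

By Taylor's formula, (A1) permits differentiation under the integral against bounded functions, with locally uniform bounds. Condition (A4) covers families whose nuisance derivatives are all independent, and also polynomial families such as Example 2.

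Both proofs use one calculation. If $\alpha=\alpha(v)$, $h=n^{-\alpha/\beta}$ and $nh^p\rho^p\asymp n^{2\alpha}$, then $\rho\lesssim1$ and

$$
(c/n)^{\kappa s/p}\rho^{v}\lesssim n^{-\alpha}. \tag{5.1}
$$

The two sides have the same order when $\alpha$ is the second entry of (3.1). Also, by (2.1), the ratio $(c/n)^{1/p}/h$ is bounded by a negative power of $n$.

### 5.2 Proof of Theorem 3.1

*Step 1: dual functions and the pilot.* A finite linearly independent family in $L^1$ has a bounded dual family. By continuity, its pairing matrix with those same bounded functions stays invertible at nearby parameters. A finite cover therefore gives measurable, uniformly bounded solutions of (2.2) on a compact neighbourhood of $\Theta$.

By (A4) and Leibniz's rule, the functions $\partial_\eta^{\mathbf j}g$ with $|\mathbf j|\le\kappa$ are independent. Since $A_\kappa\ne0$ and $\kappa\ge2$, the $k+1$ first derivatives of $g$ are independent too. It follows that some bounded vector statistic $S$ satisfies

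$$
|E_\theta S-E_{\theta'}S|\gtrsim|\theta-\theta'|\quad\text{on }\Theta\times\Theta .
$$

Indeed, near each diagonal point use bounded functions whose mean has an invertible Jacobian. Near each other point use a bounded function that separates the two laws. Then pass to a finite cover.

Group the cells of each category into cubes of side of order $\sqrt{Rh}$. In each group, choose the parameter in $\Theta$ whose mean of $S$ is closest to the sample average. Group diameters are polynomially small and expected group sizes are polynomially large. Hoeffding's inequality and a union bound give error at most $n^{-\tau}$ throughout the window, with probability tending to one, for some $\tau>0$.

Use the $\psi$-estimate of any one group as the initial $\psi^*$. Decrease $\tau$ so that $\tau<\alpha$, $R/h\lesssim n^{-\tau}$, and the oscillation of $\psi$ on the window is $O(n^{-\tau})$. Take $J\ge\max(\kappa,1/\tau)$.

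*Step 2: the contrasts.* On a rescaled cell, $\eta$ differs from its Taylor polynomial by a function whose $\|\cdot\|_s$-norm is $O(R^s)$. Interpolation at the anchors is uniformly bounded and reproduces that polynomial. Hence $\|\tilde\eta\|_s\lesssim R^s$.

A pair difference of $\tilde\eta$ is therefore $O(R^s\rho^{s_1})$, and the triple contrast is $O(R^s\rho^{s_2/2})$. All contrasts vanish on constants. By (5.1),

$$
|P(\eta_1-\eta^*,\dots,\eta_m-\eta^*)|\lesssim R^{\kappa s}\rho^{\nu_0}\lesssim n^{-\alpha}, \tag{5.2}
$$

where $\eta_i$ is the true value at the $i$th point.

In a pair difference or triple contrast, the anchors have coefficients $O(\rho)$. Up to an error $O(\rho)$, the sum $\sum_i\prod_j\Delta_{ji}$ therefore equals $2$ for pairs with even $\kappa$, $1$ for pairs with odd $\kappa$, and $a^\kappa+(1-a)^\kappa-1$ for triples. So $|H|\gtrsim1$ for small $\rho_0$, and $T/H$ is bounded.

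*Step 3: the mean of one cluster.* Condition on the regressors and on earlier subsamples. Let $F$ be the mean of $T$, regarded as a function of $m$ separate parameters $(\psi_i,\eta_i)$. Its derivatives of each fixed order are uniformly bounded. When $\psi_i=\psi_i^*$ for all $i$, (2.2) gives

$$
F=\Big\{\prod_iw(\psi_i^*,\eta_i)\Big\}P(\eta_1-\eta^*,\dots,\eta_m-\eta^*)+O\big(\max_i|\eta_i-\eta^*|^{J+1}\big). \tag{5.3}
$$

The polynomial $P$ is homogeneous of degree $\kappa$, so the $\eta$-derivatives of $F$ of lower order vanish at the guessed parameters. Applying (1.1) in the $i$th coordinate there gives

$$
\partial_{\psi_i}F=\kappa!\,\big\langle A_\kappa(\theta_i^*),A_\kappa(\theta^*)\big\rangle\prod_lw(\theta_l^*)\prod_j\Delta_{ji}.
$$

These derivatives sum to $H+O(n^{-\tau})$, because a bounded polynomial on the window varies by $O(R/h)$ on a cell.

Let $\bar\psi$ be the Taylor polynomial of $\psi$ at $x_0$ of degree less than $\beta$. Then $|\psi-\bar\psi|\lesssim n^{-\alpha}$ on the window. Let $\mathcal E$ be the supremum of $|\bar\psi-\psi^*|$ there. Expanding $F$ in the $\psi_i$ and using (5.2) and (5.3), we obtain

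$$
E(T/H)=(\bar\psi-\psi^*)(\text{cell centre})+O\big\{(n^{-\tau}+\mathcal E)\mathcal E+n^{-\alpha}\big\}. \tag{5.4}
$$

*Step 4: pooling.* The Poisson sizes total at most $n$ with probability tending to one, so we may treat the subsamples as independent Poisson processes.

There are of order $nh^p$ cells. Each is a cluster independently, with probability of order $\rho^p$, by the two bounds on the design. The cell centres, in the coordinates $(x-x_0)/h$, form a regular grid whose mesh tends to zero. The expected Gram matrix of the regression therefore has eigenvalues of order $nh^p\rho^p\asymp n^{2\alpha}$. Its entries have variance $O(n^{2\alpha})$, so the same holds for the realized matrix with probability tending to one.

The ratios $T/H$ are bounded and conditionally independent. By (5.4), one update gives

$$
\mathcal E_{\rm new}\lesssim(n^{-\tau}+\mathcal E)\mathcal E+O_p(n^{-\alpha}).
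$$

Initially $\mathcal E=O_p(n^{-\tau})$. By induction, $\mathcal E=O_p(n^{-(l+1)\tau}+n^{-\alpha})$ after $l$ updates. In particular, with probability tending to one the guesses stay in the neighbourhood fixed in Step 1. Taking $l=\lceil1/\tau\rceil$ completes the proof. ∎

### 5.3 An interpolation lemma

The lower bound imitates a change of $\psi$ by Hölder perturbations of $\eta$. The following lemma measures the cost of doing so at $m$ given points. Write $Q=[0,1]^p$ and $\mathbf x=(x_1,\dots,x_m)$.

**Lemma 5.1.** *Fix $M$. For integers $1\le m\le M$ and $K\ge0$ there is a symmetric function $\chi_m:Q^m\to[0,1]$ with*

$$
\int(1-\chi_m)\,d\mathbf x\lesssim(K+1)^M2^{-Kp} \tag{5.5}
$$

*and the following property. Let $1\le q\le\kappa$, let $b_1,\dots,b_q\in\{1,\dots,k\}$, and let $\|a\|_{s_1}\le1$. Then, as polynomials in $\xi_1,\dots,\xi_m\in\mathbb R^k$,*

$$
\chi_m(\mathbf x)\sum_{i=1}^ma(x_i)\prod_{d=1}^q\xi_{i,b_d}
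=\sum_r\mu_r\prod_{i=1}^m\varphi_{ri}(x_i)\prod_{d=1}^q\Big\{\sum_{j=1}^mv_{rd}(x_j)\xi_{j,b_d}\Big\}. \tag{5.6}
$$

*Here the sum is countable, $\|\varphi_{ri}\|_\infty\le1$, $\|v_{rd}\|_s\le1$ and*

$$
\sum_r|\mu_r|\lesssim(K+1)^{M^2}2^{\nu K}.
$$

*Only the $\varphi_{ri}$ depend on $a$, and they do so measurably.*

*Proof.* In this proof, scale the Euclidean norm so that $Q$ has diameter one.

Say that $F(\mathbf x)$ has *cost* at most $A$ if $F=\sum_r\mu_r\prod_i\varphi_{ri}(x_i)$ with $\|\varphi_{ri}\|_\infty\le1$ and $\sum|\mu_r|\le A$. For a function $W(\mathbf x;x)$, allow an extra factor $v_r(x)$ with $\|v_r\|_s\le1$. Costs add under sums and, up to constants, multiply under products.

We use two estimates. First, for a fixed smooth compactly supported $\phi$ and $l\ge0$,

$$
\operatorname{cost}\,\phi(2^l(x_i-x_j))\lesssim1,\qquad \operatorname{cost}\,\phi(2^l(x-x_i))\lesssim2^{ls}. \tag{5.7}
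$$

To see this, expand $\phi(2^l\cdot)$ in a Fourier series with a fixed large period. The coefficient at frequency $\omega$ is a constant times $2^{-lp}\hat\phi(2^{-l}\omega)$. Each exponential factorizes and has $\|\cdot\|_s$-norm $O((1+|\omega|)^s)$. Summing, and separating real and imaginary parts, gives (5.7).

Let $\chi\ge0$ be smooth, radial and supported in $1/2\le|y|\le2$, with $\sum_{l\ge0}\chi(2^ly)=1$ for $0<|y|\le1$. The second estimate is

$$
\operatorname{cost}\big[\{a(x_i)-a(x_j)\}\chi(2^l(x_i-x_j))\big]\lesssim2^{-ls_1}. \tag{5.8}
$$

Partition $Q$ into equal cubes $Q_e$ of diameter $2^{-l}$ and centres $c_e$. Let $Q_e^+$ be the $2^{1-l}$-neighbourhood of $Q_e$. On the support of the cutoff,

$$
a(x_i)-a(x_j)=\sum_e1_{Q_e}(x_i)1_{Q_e^+}(x_j)\big[\{a(x_i)-a(c_e)\}-\{a(x_j)-a(c_e)\}\big].
$$

Any sum $\sum_eF_e(x_i)G_e(x_j)$ is the average of $\{\sum_e\epsilon_eF_e(x_i)\}\{\sum_e\epsilon_eG_e(x_j)\}$ over independent signs $\epsilon_e$. Its cost is thus at most $\|\sum|F_e|\|_\infty\|\sum|G_e|\|_\infty$. The sets $Q_e^+$ have bounded overlap, so this and (5.7) give (5.8).

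Call a symmetric array $(l_{ij})_{i\ne j}$ of nonnegative integers *admissible* if $\sum_{j\ne i}l_{ij}\le K$ for every $i$. Define

$$
\chi_m(\mathbf x)=\sum_{\text{admissible}}\ \prod_{i<j}\chi\big(2^{l_{ij}}(x_i-x_j)\big),\qquad\chi_1=1 .
$$

If $\chi_m(\mathbf x)<1$, then $\prod_{j\ne i}|x_i-x_j|\le2^{M-K}$ for some $i$. For uniform points, given $x_i$, the variables $|x_i-x_j|^p$ are independent and have bounded densities on $[0,1]$. This gives (5.5).

There are at most $(K+1)^{M^2}$ admissible arrays. Fix one, and work on the support of its cutoff, which has bounded cost. Put $D_{W,b}=\sum_jW(\mathbf x;x_j)\xi_{j,b}$. If $W_i(\mathbf x;x_j)=1\{j=i\}$, then $D_{W_i,b}=\xi_{i,b}$. Expanding any expression $F\prod_dD_{W^{(d)},b_d}$ gives the form on the right of (5.6), with total weight bounded by the product of the costs. It remains to achieve total weight $O(2^{\nu K})$.

Let $V$ be a smooth compactly supported vector field with $\langle y,V(y)\rangle=1$ for $1/2\le|y|\le2$. The function

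$$
L_{ij}(\mathbf x;x)=1-2^{l_{ij}}\big\langle x-x_i,\ V(2^{l_{ij}}(x_j-x_i))\big\rangle
$$

equals one at $x_i$ and zero at $x_j$. Its cost is $O(2^{l_{ij}})$.

*Case $s\ge2$.* Take $W_i=\prod_{j\ne i}L_{ij}$, of cost $O(2^K)$. The total weight is $O(2^{\kappa K})$, and here $\nu=\kappa$.

*Case $s<2$.* Let $\zeta$ be smooth, equal to one for $|y|\le1/4$ and zero for $|y|\ge1/2$. Put $l_i=\max_jl_{ij}$, with $l_1=0$ if $m=1$. If $l_i\le K/2+2$, take $W_i=\zeta(2^{l_i}(x-x_i))$. The $i$th term then has weight $O(2^{\kappa sK/2})=O(2^{\nu K})$.

Otherwise $l:=l_{ij}>K/2+2$ for some $j$. Every other entry in rows $i$ and $j$ is at most $l':=K-l<l-4$. Such indices therefore form disjoint pairs. For one pair, let

$$
W=\zeta(2^{l'}(x-x_i)).
$$

This function equals one at $x_i$ and $x_j$, vanishes at the other points, and has cost $O(2^{sl'})$. Take

$$
W_i=\begin{cases}\zeta(2^l(x-x_i)),&s\le1,\\ WL_{ij},&s>1,\end{cases}\qquad W_j=W-W_i .
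$$

Both have cost $O(2^{sl'+s_1(l-l')})$. For $s>1$, this follows by applying (5.7) to $y\zeta(y)$.

If $q\le\kappa_0$, the two terms of the pair have weight at most a constant times

$$
2^{\kappa sl'+\kappa_0s_1(l-l')}\le2^{2\nu l'+\nu(l-l')}=2^{\nu K}. \tag{5.9}
$$

The only other possibility is that $q=\kappa$ is odd. Substituting $W_j=W-W_i$, the two terms add up to

$$
\{a(x_i)-a(x_j)\}\prod_{d=1}^\kappa D_{W_i,b_d}
$$

plus products that contain at least one factor $D_{W,b_d}$. Those products satisfy (5.9). So does the displayed term, because (5.8) supplies a factor $2^{-ls_1}\le2^{-s_1(l-l')}$.

In all these expansions $a$ enters only through explicit functions of single points $x_i$. Normalizing those functions by bounds that hold for all $\|a\|_{s_1}\le1$ makes the weights independent of $a$. ∎

### 5.4 Proof of Theorem 3.2

Put $\alpha=\alpha(\nu)$, $h=n^{-\alpha/\beta}$ and $\varepsilon=2n^{-\alpha'}$. For $0\le t\le1$ let

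$$
\psi_t(x)=\psi_0+t\varepsilon\,\zeta_0\big((x-x_0)/h\big).
$$

Here $\zeta_0$ is smooth and compactly supported with $\zeta_0(0)=1$, or $\zeta_0\equiv1$ if $\beta=\infty$. These functions belong to the model for large $n$. It suffices to find two mixtures of laws, one with $t=0$ and one with $t=1$, whose total variation distance tends to zero.

If $\alpha=\beta/(2\beta+p)$, take $\eta\equiv\eta_0$ and the uniform design. The squared Hellinger distance is $O(nh^p\varepsilon^2)=o(1)$. From now on, $\alpha$ is the second entry of (3.1).

*Step 1: scales and states.* Choose $\tau>0$ with $(2+\kappa s/p)\tau<\alpha'-\alpha$. Define $\lambda$, $R$, $\delta$ and an integer $K\ge0$ by

$$
\lambda=\frac{nR^p}{c}=n^{-\tau},\qquad\delta=\delta_0R^s,\qquad nh^p2^{-Kp}\asymp n^{2\alpha}.
$$

Large integers $J,M,M_1$ are fixed in Step 4, and $\delta_0>0$ is then taken small. Whatever their values, (5.1) gives

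$$
\varepsilon\delta^{-\kappa}(K+1)^{M^2}2^{\nu K}=o(\lambda^2). \tag{5.10}
$$

A *state* is a pair $\omega=(f,\eta)$ of functions on $\mathbb R^p\times\{1,\dots,c\}$ with

$$
B_0^{-1}\le f\le B_0,\qquad \max_z\|\eta(\cdot,z)-\eta_0\|_s\le B,\qquad \|\eta-\eta_0\|_\infty\le M_1\delta,
$$

where $B_0=\min(\sqrt B,4/3)$. Under $P_{t,\omega}$, the regressors form a Poisson process on $[0,1]^p\times\{1,\dots,c\}$ with intensity $2nf$ relative to the uniform law. The responses have parameters $(\psi_t,\eta)$.

The normalized design satisfies the bounds of $\mathcal P_n$. With probability tending to one there are at least $n$ points, and $n$ of them chosen at random form an i.i.d. sample. So it suffices to treat this Poisson experiment.

Let $P_*$ be the law with $f\equiv1$ and parameter $\theta_0$. Then $dP_{t,\omega}/dP_*=e^{-I(\omega)}\Phi_t(\omega)$, where

$$
\Phi_t(\omega)=\prod_if(X_i,Z_i)\frac{g(Y_i;\psi_t(X_i),\eta(X_i,Z_i))}{g(Y_i;\theta_0)},\qquad I(\omega)=2n\int(f-1),
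$$

and the integral is against the uniform law.

A *patch* is a cube of side $R$ centred on the grid $(R/2)\mathbb Z^p$, together with a category. Each patch meets at most $N_p$ patches, where $N_p$ depends only on $p$. Take a smooth partition of unity whose members are rescaled copies of one function $\zeta_1$, supported inside the unit cube. Let $\zeta_2$ be a smooth cutoff with values in $[0,1]$, also supported inside that cube and equal to one on the support of $\zeta_1$.

Keep only the patches that meet the part of the design space where $\psi_1\ne\psi_0$. Since $R\le h$ for large $n$, there are $O(nh^p/\lambda)$ of them. The partition of unity splits the score as

$$
\partial_t\log\Phi_t=\sum_CS_C .
$$

Each $S_C$ depends only on the data in the patch $C$, has mean zero, and has bounded second moment.

*Step 2: local updates.* We construct weights $\mu_r$, independent of $(\omega,t)$, and maps $U_{C,r,t}$ with three properties.

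(a) The map $U_{C,r,t}$ reads and changes the state only on $C$. It keeps $f$ in $[B_0^{-1},B_0]$. In rescaled coordinates it adds $\delta\zeta_2v$ to $\eta$, where $\|v\|_s\le1$.

(b) $\sum_r|\mu_r|\le\lambda^2$.

(c) Under $P_{t,\omega}$, the variable $V_C=\sum_r\mu_r\Phi_t(U_{C,r,t}\omega)/\Phi_t(\omega)$ has mean zero, and

$$
E(S_C-V_C)^2\lesssim\lambda\varepsilon^2(K+1)^M2^{-Kp}+\delta^{2J+2}+\lambda^{M+1}. \tag{5.11}
$$

Suppose $C$ contains $m$ points, $1\le m\le M$, at rescaled positions $\mathbf x$. Let $G(\eta_1,\dots,\eta_m)$ be the product of their response densities. By (1.1), $S_CG$ is $\varepsilon$ times a finite sum of expressions

$$
\sum_ia(x_i)\,\partial_{i,b_1}\cdots\partial_{i,b_q}G .
$$

Here $\partial_{i,b}$ differentiates in coordinate $b$ of $\eta_i$. The function $a$ is the product of $\zeta_1$, the rescaled $\zeta_0$, and an entry of $A_q(\psi_t,\eta)$. Hence $\|a\|_{s_1}\lesssim1$.

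Apply Lemma 5.1 with $\xi_{j,b}=\zeta_2(x_j)\partial_{j,b}$. The left side of (5.6) is unaffected by $\zeta_2$, since $a\zeta_2^q=a$. Multiply by $\prod_if(x_i)$ and absorb these factors into the $\varphi$'s. Then average over relabellings of the observations. This writes $\chi_mS_CG\prod_if(x_i)$ as a weighted sum of terms

$$
\Big\{\frac1{m!}\sum_{\text{permutations }\pi}\ \prod_i\varphi_{\pi(i)}(x_i)\Big\}\,D_1\cdots D_qG,\qquad D_d=\sum_j(\zeta_2v_d)(x_j)\,\partial_{j,b_d}. \tag{5.12}
$$

The total absolute weight is $O(\varepsilon(K+1)^{M^2}2^{\nu K})$. We realize the two factors of (5.12) separately. Both times we use the fact that a linear functional on polynomials of bounded degree is a finite combination of evaluations in any given open set.

For the first factor, replace $f$ on $C$ by $f'=u_0+\sum_{i=1}^mu_i\varphi_i$. For any $m'\le M$ points, $\prod_{j\le m'}f'(x_j)$ is a homogeneous polynomial of degree $m'$ in $u$. Its coefficient of $u_1\cdots u_m$ is the sum over permutations in (5.12) if $m'=m$, and is zero otherwise. Extract this coefficient by a fixed finite combination of evaluations near $u=(1,0,\dots,0)$, where $B_0^{-1}\le f'\le B_0$.

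For the second factor, replace $\eta$ by

$$
\eta'=\eta+\delta\zeta_2\sum_{d=1}^qu'_dv_d\,\mathbf e_{b_d},
$$

where $\mathbf e_b$ is a coordinate vector. Represent $\partial_{u'_1}\cdots\partial_{u'_q}$ at zero by evaluations in $\sum|u'_d|<1$, exactly on polynomials of degree at most $J$. Applied to $G$ and divided by $\delta^q$, this rule gives $D_1\cdots D_qG$ plus a remainder. By (A1) and Taylor's formula, the remainder divided by $G$ has conditional $L^2$-norm $O(\delta^{J+1-q})$.

Take the product of the two rules, and sum over all terms (5.12) and all $1\le m\le M$. This defines the weights and maps. Property (a) is immediate, and (b) follows from (5.10).

For (c), the mean of $\Phi_t(U_{C,r,t}\omega)/\Phi_t(\omega)$ depends on the update only through $f'$. The weights of the second rule sum to zero. Hence $EV_C=0$.

If $C$ is empty, then $S_C=V_C=0$. If it has $m$ points with $1\le m\le M$, only the updates designed for that $m$ contribute. In that case $V_C-\chi_mS_C$ has conditional $L^2$-norm $O(\delta^{J+1})$ by (5.10), while $S_C$ has conditional $L^2$-norm $O(\varepsilon)$. The probability density of such a configuration is $O(\lambda)$. Together with (5.5), this gives the first two terms of (5.11).

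If $m>M$, (A1) and (b) bound the conditional second moments by $C_1^m$ for a constant $C_1$. The Poisson tail then gives the last term.

*Step 3: positive priors.* The weights have both signs and the patches overlap, so the updates do not yet define a prior. We place a larger positive layer of the same updates underneath them.

A *letter* is a triple $(C,r,t')$ with $t'\in[0,1]$. On letters define

$$
\sigma=-\mu_r\,dt',\qquad\sigma_+=\lambda^{-1}|\mu_r|\,dt',
$$

with counting measure in $(C,r)$. Thus $|\sigma|=\lambda\sigma_+$, and $\sigma_+$ has mass at most $\lambda$ per patch.

Let $\Sigma_t$ be the following signed measure on letters equipped with a time. Its first part is $\sigma_+$, with an independent uniform time in $[-1,0]$. Its second part is $\sigma$ restricted to $t'\le t$, with time $t'$.

A finite set of timed letters splits into connected components, two letters being adjacent if their patches meet. Call the set *allowed* if every component has at most $M_1$ letters. Define

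$$
\pi_t=1\{\text{allowed}\}\sum_{j\ge0}\frac{\Sigma_t^{\otimes j}}{j!}.
$$

An allowed set determines a state: start from $(1,\eta_0)$ and apply its updates in order of time. At most $M_1$ updates affect any point, so $\|\eta(\cdot,z)-\eta_0\|_s\lesssim M_1\delta R^{-s}$. For small $\delta_0$, all pairs $(f,\eta)$ reached along the way are therefore states.

Updates on disjoint patches commute, by (a). The final state thus depends only on the *word* of each component, meaning its letters in time order with the attached times forgotten. Grouping letters into components shows that the image of $\pi_t$ on families of words is

$$
\sum_{L\ge0}\frac1{L!}\,1\{\text{the $L$ words have disjoint supports}\}\ \Gamma_t^{\otimes L}. \tag{5.13}
$$

Here $\Gamma_t$ is carried by connected words of length $j\le M_1$. On words of length $j$ it equals

$$
\sum_{b=0}^j\frac1{(j-b)!}\ \sigma_+^{\otimes(j-b)}\otimes\Big[1\{t'_{j-b+1}<\dots<t'_j\le t\}\,\sigma^{\otimes b}\Big].
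$$

Its density with respect to $\sigma_+^{\otimes j}$ is $1/j!+O(\lambda)$. Since $j\le M_1$, this density lies in $(0,2]$ for large $n$. Hence (5.13) is a positive measure.

Multiply (5.13) by $e^{I(\omega)}$ and normalize it. Call the resulting prior $\Pi_t$. The corresponding mixture has density $p_t/\mathcal Z_t$ with respect to $P_*$, where

$$
p_t=\int\Phi_t(\omega)\,d\pi_t,\qquad\mathcal Z_t=\int p_t\,dP_* .
$$

Call a patch $C$ *blocked* if adding a letter on $C$ would make the set disallowed. At most $N_p$ components meet $C$. So if $C$ is blocked, one of them has length at least $M_1/N_p$.

The factor $e^I$ is a product of bounded factors, one for each word, and deleting a word preserves disjointness. By (5.13), the $\Pi_t$-probability that some word from a given set occurs is therefore at most a constant times the $\Gamma_t$-mass of that set. Connected words of length $j\le M_1$ that meet $C$ have mass $O(\lambda^j)$. Consequently

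$$
\Pi_t(C\text{ is blocked})\lesssim\lambda^{M_1/N_p}. \tag{5.14}
$$

*Step 4: distance between the mixtures.* Increasing $t$ adds a last letter, with signed weight $-\mu_r\,dt$, on any patch that is not blocked. Separating that letter in the definition of $\pi_t$ and using Fubini's theorem shows that $p_t$ is absolutely continuous in $t$, with

$$
\partial_tp_t=\int\Phi_t(\omega)\,\mathcal S\,d\pi_t,\qquad\mathcal S=\sum_C\big(S_C-1\{C\text{ not blocked}\}V_C\big).
$$

The integrand depends on the timed letters only through their words. We may therefore replace $\pi_t$ by the positive measure (5.13). It follows that

$$
\big\|\partial_t(p_t/\mathcal Z_t)\big\|_{L^1(P_*)}\le2E|\mathcal S|,
$$

where the words are drawn from $\Pi_t$ and the data from $P_{t,\omega}$.

Given the words, the summands of $\mathcal S$ have mean zero, and summands on disjoint patches are independent. By (5.11) and (5.14),

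$$
E\mathcal S^2\lesssim\frac{nh^p}{\lambda}\Big\{\lambda\varepsilon^2(K+1)^M2^{-Kp}+\delta^{2J+2}+\lambda^{M+1}+\lambda^{M_1/N_p}\Big\}.
$$

The first term is $O(n^{-2(\alpha'-\alpha)}\log^Mn)$. Since $\delta$ and $\lambda$ are polynomially small, the other three tend to zero once $J$, $M$ and $M_1$ are fixed large enough.

The bound is uniform in $t$, so the mixtures at $t=0$ and $t=1$ have total variation distance tending to zero. Their values of $\psi(x_0)$ differ by $2n^{-\alpha'}$, and the theorem follows. ∎

## 6 Conclusions

Under (2.1) and (A1)–(A4), the order of a likelihood decides when rough nuisance functions and many categories slow the estimation of the remaining function. It also determines the minimax exponent when the order is even, when $s\le2-2/\kappa$, or when there is one continuous regressor. The optimal procedure uses close pairs or triples of observations and needs only a crude pilot fit.

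One case is unresolved. If $\kappa$ is odd, $p\ge2$, $s>2-2/\kappa$ and (3.2) fails, we prove only that the exponent lies between $\alpha(\kappa-1)$ and $\alpha(\kappa s_2/2)$. Our lower bound also leaves factors of size $n^{o(1)}$ undetermined. It uses rough design densities, so faster rates may be possible for smooth designs. Finally, the estimator requires $s$ and $\beta$ to be known.
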